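# How Often Must a Running Task Migrate? Age of Information in Large-Scale Mobile Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *mobile edge computing* (MEC) model of Chen, Yang, Zhang and Wang, a task first runs for a minimum computing time and then finishes in each slot with a probability that depends on its server. It may be dropped or moved to another server in any slot. We ask how many such moves are needed to keep the *Age of Information* (AoI) low. We consider $N$ users and $M\le N$ servers, in the large-scale limit where each user and server is replicated many times. Forbidding migration multiplies the optimal AoI by at most $M$, and this factor is best possible. With one migration per task, an explicit policy that never observes the age is within a factor $1+5M/N$ of optimal, and the order $M/N$ is best possible. With $k\ge1$ migrations per task, the worst-case relative loss over all such systems is $\Theta(1/k^2)$. The lower bound holds even if only moves to slower servers are counted. Consequently, when tasks can be dropped, the monotone threshold structure proposed for this model can be strictly suboptimal.

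## I. Introduction

### A. Motivation

Edge servers let mobile devices obtain processed status updates quickly. The freshness of these updates is measured by the AoI, the time since the latest delivered update was generated. When servers differ in speed, a scheduler must decide both when each task starts and where it runs.

Chen *et al.* [1] model each user by a two-layer *Markov Decision Process* (MDP). The user is idle in layer 1 and has a running task in layer 2. Their nested index policy computes a new matching of users to servers in every slot, so a running task may change server any number of times. In practice each change requires a transfer of the task's state. A later paper [2] also treats the opposite extreme, in which a task stays on its first server. To our knowledge, neither the gap between these extremes nor any intermediate case has been bounded.

**Question 1.** *How much freshness is lost if each task may migrate at most $k$ times?*

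The direction of the moves also matters. Proposition 1 of [1] asserts that the optimal policy of a priced user has a *Multi-Layer-Threshold Type* (MLTT) structure, under which the speed assigned to a running task never decreases.

**Question 2.** *Is it enough to move running tasks to faster servers?*

### B. Solution Approach

We answer both questions for $N\ge M$ in the large-scale limit used in [1].

- *No Migration:* The worst-case ratio to the unrestricted optimum is exactly $M$ (Theorem 1).
- *One Migration:* A single hand-off at the end of the minimum computing time adds at most $5/(2\bar p)$ slots to the AoI, where $\bar p$ is the mean server speed. The relative loss is at most $5M/N$ (Theorem 2). The policy comes from a small convex program and needs no index.
- *Several Migrations:* The relative loss with $k\ge1$ migrations is at most $C/k^2$ (Theorem 3). The constant does not depend on the numbers of users and servers, the speeds or the computing times.
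- *Necessity of Slow-Downs:* For every $\alpha\in(0,1]$ and $k\ge0$, some system with $M/N\le\alpha$ has relative loss at least $c\alpha/(k+1)^2$, even when moves to faster servers are unlimited (Theorem 4). This matches the orders of the two preceding bounds and answers Question 2 in the negative.

## II. Related Work

### A. Age of Information

Sun *et al.* [3] showed that waiting between updates can reduce the AoI. Kadota *et al.* [4] bounded the AoI from below in terms of throughput. We use the area accounting of the former and the bounding idea of the latter. Li *et al.* [5] optimized the dropping of updates on one server, and Akar *et al.* [6] selected a server for each update according to the age.

Zhou *et al.* [7] let the processor speed vary within a task that runs to completion. For unpredictable task sizes, their optimal schedule accelerates. Our lower bound shows that dropping can reverse this direction. Master and Bambos [8] observed a related slowing down for jobs whose value decays, in a model without AoI.

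### B. Restless Multi-Arm Bandits

The relaxation used in [1], [2] goes back to Whittle [9], and the nested index extends the partial index of Zou *et al.* [10]. We pass from the relaxation to large systems by following simulated single-user trajectories, an idea of Hong *et al.* [11]. We construct relative value functions by the vanishing-discount method [12].

### C. Migration in Scheduling

The value of migration has been studied for jobs with deadlines on identical machines [13], [14]. Im *et al.* [15] obtained flow-time guarantees with logarithmically many migrations per job. In those problems the jobs are given, whereas here the scheduler creates and discards them.

The rate $1/k^2$ is familiar from piecewise linear approximation of convex functions [16]. That result does not apply directly here, because the optimal speeds of a task need not be monotone and may span many orders of magnitude.

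## III. System Model

### A. System Overview

There are $N$ users and $M\le N$ servers. Server $m$ has *speed* $p_m\in[0,1]$ and runs at most one task per slot. We assume $\bar p=\frac1M\sum_m p_m>0$.

Each user has at most one task. In each slot it idles, starts a fresh task on some server, or continues its task on some server. The first two actions drop any unfinished task.

A task of user $n$ cannot finish in its first $\tau_n\ge1$ slots, which we call its *setup*. In the notation of [1], $\tau_n=\tau_n^{\min}+1$. Each later slot is a *trial*. A trial on server $m$ finishes the task with probability $p_m$, independently of everything else.

If a task finishes in its $S$-th slot, the user's age $\Delta_n$ equals $S$ in the next slot. Otherwise the age increases by one. We write $D$ for the age in the slot where a task starts.

**Definition 1 (Migration and Slow-Down).** A task *migrates* when it uses different servers in consecutive slots. A migration is a *slow-down* if both slots are trials and the second server is strictly slower. The class $\Pi_k$ consists of the causal, possibly randomized, policies with at most $k$ migrations per task. The larger class $\Pi_k^\downarrow$ allows at most $k$ slow-downs per task and any number of other migrations. The value $k=\infty$ means no restriction.

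At *scale* $r$ there are $r$ copies of each user and each server. We define

$$\mathrm{OPT}_k(r)=\inf_{\pi\in\Pi_k}\ \limsup_{T\to\infty}\frac1{rNT}\sum_{t<T}\sum_{n=1}^{rN}\mathbb E_\pi[\Delta_n(t)].$$

### B. Problem Formulation

The state of one user records its age and, if it has a task, that task's elapsed time, server and number of counted moves. Only finitely many states have a given age.

**Definition 2 (Regime).** A *regime* is a distribution on state–action pairs that satisfies the balance equations and has finite mean age. We identify it with the associated stationary Markov process. We write $a$ for its mean age, $u_m$ for the probability of using server $m$, and $v_m$ for the probability of a trial on server $m$. Its throughput is $f=\sum_m p_mv_m$.

The regimes of each policy class form a convex set. If a policy has bounded average expected age, its state–action frequencies are tight. They therefore converge along a subsequence to a regime with the limiting usage and no larger mean age. We use this fact without further comment.

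The relaxed problem and its priced sub-problems, over regimes in $\Pi_k$, are

$$R_k=\inf\Big\{\frac1N\sum_n a_n:\ \sum_n u_{nm}\le1\ \ \forall m\Big\},\qquad \gamma_{n,k}(\boldsymbol\nu)=\inf\Big\{a_n+\sum_m\nu_mu_{nm}\Big\}.$$

We define $R_k^\downarrow$ in the same way from $\Pi_k^\downarrow$. The value $R_\infty$ is the fluid lower bound of [1]. Using the fastest server rarely is strictly feasible, so convex duality gives

$$NR_k=\sup_{\boldsymbol\nu\ge0}\Big[\sum_n\gamma_{n,k}(\boldsymbol\nu)-\sum_m\nu_m\Big].\tag{1}$$

### C. Fluid Limit Model

**Lemma 1.** *In a regime, let $\mathcal F$ be the event that a task finishes in the current slot, and let $D$ and $S$ refer to that task. Then*

$$\mathbb E[\mathbf 1_{\mathcal F}D]=1,\qquad a=\mathbb E\Big[\mathbf 1_{\mathcal F}\Big(DS+\frac{D(D-1)}2\Big)\Big],\qquad a\ge\tau+\frac12+\frac1{2f}.\tag{2}$$

**Lemma 2 (Dilation).** *Given a regime and an integer $j\ge1$, there is a regime in the same class with mean age at most $ja$ and usage at most $u_m/j$ on each server $m$. There is also a regime with mean age at most $ja$ that uses only one fastest server, with usage at most $\sum_m u_m/j$.*

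**Proposition 1.** *For $0\le k\le\infty$, we have $\lim_{r\to\infty}\mathrm{OPT}_k(r)=R_k$. The same holds for $\Pi_k^\downarrow$ and $R_k^\downarrow$.*

The proofs are in Appendix A. By Proposition 1, the ratio $R_k/R_\infty$ is the price of limited migration at large scale.

## IV. Migration-Limited Policies

### A. No Migration

**Theorem 1.** *Every system satisfies $R_0\le MR_\infty$. For each $M$, the suprema of $R_0/R_\infty$ and of $R_0/R_1$ over systems with $M$ servers both equal $M$.*

The proof is in Appendix B. The loss arises because, without migration, fast servers spend their time on setups that any server could perform.

### B. One Migration

Consider the convex program

$$\begin{aligned}R_{\rm c}=\min_{\boldsymbol f,\boldsymbol v}\ \ &\frac1N\sum_n\Big(\tau_n+\frac12+\frac1{2f_n}\Big)\\ \text{s.t. }\ &\sum_nf_n=\sum_mp_mv_m,\qquad \sum_n\tau_nf_n+\sum_mv_m\le M,\\ &0<f_n\le\frac1{\tau_n+1},\qquad 0\le v_m\le1.\end{aligned}\tag{3}$$

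Here $v_m$ is the total trial load on server $m$. A regime spends at least a fraction $\tau f$ of its time in setup, so Lemma 1 gives $R_{\rm c}\le R_\infty$.

**Algorithm 1: A Hand-Off Policy**

1. Solve (3). Keeping $F=\sum_nf_n$ fixed, choose $\boldsymbol v$ to fill the fastest servers first. This minimizes $\sum_mv_m$ and so preserves feasibility.
2. Set $s=\sum_mv_m/F$ and $p_{\rm cut}=1/(N/F+s)$.
3. For each task, draw a setup server with probability proportional to $1-v_m$.
4. After the setup, draw a server among those with $p_m\ge p_{\rm cut}$, with probability proportional to $p_mv_m$. Run the task there until it finishes.
5. Let user $n$ idle for an independent time, supported on two consecutive integers, that makes its mean cycle length $1/f_n+s$. Return to Step 3.

**Theorem 2.** *Algorithm 1 is feasible for the relaxed problem and has average AoI at most $R_{\rm c}+5/(2\bar p)$. Hence every system satisfies*

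$$R_1\le R_\infty+\frac5{2\bar p}\le\Big(1+\frac{5M}N\Big)R_\infty .$$

The proof is in Appendix B. The construction in Proposition 1 turns Algorithm 1 into a policy that meets the capacity constraints in every slot, with vanishing extra loss as $r\to\infty$.

### C. Several Migrations

**Theorem 3.** *There is an absolute constant $C$ such that every system with $N\ge M$ satisfies $R_k\le(1+C/k^2)R_\infty$ for all $k\ge1$.*

The proof is in Appendix C. It shows that the benefit of finishing a task is a difference of two concave functions of the elapsed time, with slopes bounded in terms of the optimal cost. This limits how much the benefit can oscillate, and it takes the place of monotonicity. A change of variables then removes the dependence on the range of speeds.

### D. Necessity of Slow-Downs

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $\alpha\in(0,1]$ and every integer $k\ge0$, there is a system with identical users and $M/N\le\alpha$ in which*

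$$R_k\ \ge\ R_k^\downarrow\ \ge\ \Big(1+\frac{c\,\alpha}{(k+1)^2}\Big)R_\infty .$$

*For suitable prices, no policy in $\Pi_k^\downarrow$ is optimal for the priced sub-problem of this system.*

The proof is in Appendix D. In the construction, a user makes one cheap attempt on slow servers. If the attempt fails, it sends a fresh task to an expensive fast server. The data of the first attempt become staler in each slot, so the attempt is worth less and should be given less speed as it proceeds.

Theorems 2–4 give the following orders.

**Corollary 1.** *For $\alpha\in(0,1]$ and $k\ge1$, with absolute implied constants,*

$$\sup_{M/N\le\alpha}\frac{R_1}{R_\infty}=1+\Theta(\alpha),\qquad \sup_{M\le N}\frac{R_k}{R_\infty}=1+\Theta(k^{-2}).$$

For a fixed generation age, an MLTT policy assigns a speed that is nondecreasing in the current age. It therefore lies in $\Pi_0^\downarrow$, and Theorem 4 shows that it can be strictly suboptimal. The proof of [1, Proposition 1] compares only actions that continue the task. Our example uses the drop action, which the model of [1] permits. We make no claim about a model that forbids dropping.

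## V. Numerical Example

The simulation in [1] has $50$ users with $\tau^{\min}=2,4,8,16,32,64$, in groups of sizes $5,10,5,5,10,15$. We read its probabilities $0.8,0.7,0.6,0.5,0.3,0.1$ as the speeds of six servers. Then $\bar p=0.5$, and Theorem 2 bounds the loss of Algorithm 1 by $5$ slots.

The constraints in (3) imply $\sum_n(\tau_n+1)f_n\le M$. By the Cauchy–Schwarz inequality,

$$R_\infty\ge30.5+\frac{\big(\sum_n\sqrt{\tau_n+1}\big)^2}{600}>135 .$$

At large scale, Algorithm 1 is therefore within $4\%$ of the best policy with unlimited migration.

## VI. Conclusion

In large MEC systems, the first migration of each task can reduce the AoI by a factor approaching $M$. All later migrations together reduce it by a factor of at most $1+5M/N$. The worst-case loss from a limit of $k$ migrations has order $1/k^2$, and approaching the optimum can require moves to slower servers.

We have not optimized the constants $c$ and $C$, and our bounds do not cover a fixed scale $r$. The joint dependence on $\alpha$ and $k$ also remains open: for $M/N\le\alpha$ and $k\ge1$, the worst-case loss lies between $c\alpha/(k+1)^2$ and $\min\{5\alpha,C/k^2\}$.

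## Appendix A: Proofs of Lemmas 1 and 2 and Proposition 1

*Proof of Lemma 1.* A delivery makes the next age $S$ instead of $D+S$. Stationarity of $\mathbb P\{\Delta\le j\}$ therefore gives

$$\mathbb P\{\Delta=j\}=\mathbb P\{\mathcal F,\ S\le j<S+D\}.$$

Summing over $j$ with weights $1$ and $j$ gives the two identities.

The same formula shows that $\Delta\ge\tau+1$ and $\mathbb P\{\Delta=j\}\le f$. Subtract from $\Delta-\tau$ an independent uniform variable on $[0,1]$. The result is nonnegative and has density at most $f$, so its mean is at least $1/(2f)$. ∎

*Proof of Lemma 2.* Simulate the given regime. If the simulation starts a task in slot $t\ge0$, start a real task in slot $jt+j-1$. Run it in consecutive slots on the servers prescribed by the simulation, and feed the outcomes back to the simulation.

A task lasting $S$ slots has ended by real time $jt+j-1+S\le j(t+S)$, so real tasks do not overlap. If the simulated age satisfies $\Delta(t)\le t$, the real age in slots $jt,\dots,jt+j-1$ is at most $j\Delta(t)$. Otherwise it exceeds this bound by at most the initial age, and the expected number of such $t$ is $a<\infty$. Usage is divided by $j$.

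For the second statement, run every real task on a fixed server of speed $p_{\max}$. Declare a simulated trial on server $m$ successful if the real trial succeeds and an independent coin of bias $p_m/p_{\max}$ also succeeds. After the real task finishes, generate the remaining simulated outcomes internally. The real task finishes no later than before, so the same age bound holds. ∎

*Proof of Proposition 1.* Take a policy of finite cost at scale $r$. Average its state–action frequencies over the copies of each user, identifying the copies of each server. Subsequential limits are feasible regimes, so $\mathrm{OPT}_k(r)\ge R_k$.

Conversely, take feasible regimes. Mix each one, with weight $2\delta$, with its dilation by $2$. All loads are then at most $1-\delta$, and the ages grow by a factor of at most $1+2\delta$. Let $a_n$ denote the new ages.

Alternate *frames* of $T$ slots with *resets* of $N\ell$ slots, where $\ell=\lceil T^{1/3}\rceil>\max_n\tau_n$. Drop unfinished tasks at the end of each phase.

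In a reset, each copy of a fastest server serves $N$ users in turn, giving each one $\ell$ slots for a fresh task. That task fails with probability $(1-p_{\max})^{\ell-\tau_n}$. Hence a user's age $Z$ at the start of a frame satisfies $\mathbb EZ=O(\ell)$, uniformly in $r$.

In a frame, each user simulates a new independent path of its regime and executes the tasks that this path starts within the frame. A task keeps its physical server while its simulated server is unchanged. If the paths ever request more than $r$ copies of a server, all users idle for the rest of the frame. By Chebyshev's inequality, this event $\mathcal O$ has probability at most $MT/(\delta^2r)$.

In slot $t$ of the frame, the real age is at most

$$\Delta(t)+Z\,\mathbf 1\{\Delta(t)>t\}+(Z+T)\mathbf 1_{\mathcal O},$$

where $\Delta(t)$ is the simulated age. The variable $Z$ is independent of the paths. As $r\to\infty$, the expected total age of user $n$ over one frame and the next reset is thus at most $Ta_n+O(\ell^2)$. Now let $T\to\infty$ and $\delta\to0$.

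The construction adds no migrations, so it applies to both policy classes. ∎

## Appendix B: Proofs of Theorems 1 and 2

Suppose that tasks are never dropped and have i.i.d. durations $S$, separated by independent i.i.d. idle times. Let $L$ be an idle time plus the following duration. Between two deliveries the age starts from an independent copy of $S$ and rises for $L$ slots. Hence

$$a=\mathbb ES+\frac{\mathbb EL}2+\frac{\operatorname{Var}L}{2\,\mathbb EL}-\frac12.\tag{4}$$

*Proof of Theorem 1.* Apply the second part of Lemma 2, with $j=M$, to each regime of a feasible solution. The total load on the fastest server is then at most $1$, so $R_0\le MR_\infty$.

For tightness, the case $M=1$ is trivial. For $M\ge2$, take $\boldsymbol p=(1,0,\dots,0)$ and $\tau_n=M-1$.

Without migration, each delivery occupies server 1 for $M$ slots. Thus $\sum_nf_n\le1/M$, and Lemma 1 gives $R_0\ge NM/2$.

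With one migration, let each user start a task every $N$ slots. It performs the setup on a random server of speed zero and finishes on server 1. Every load equals $1$, and (4) gives $R_1\le M+(N-1)/2$. Let $N\to\infty$. ∎

*Proof of Theorem 2.* Since the fastest servers are filled first, $s\le1/\bar p$.

The servers slower than $p_{\rm cut}$ carry throughput at most $p_{\rm cut}sF$. The remaining servers therefore carry throughput

$$F_+\ge F(1-p_{\rm cut}s)=Np_{\rm cut}.$$

Let $X$ be the number of trials of a task. Discarding the slowest servers can only lower the throughput-weighted mean of $1/p_m$. Hence $\mathbb EX\le s$ and $\mathbb EX^2\le2s/p_{\rm cut}$. In particular, the mean idle time $1/f_n+s-\tau_n-\mathbb EX$ in Step 5 is nonnegative.

The function $f\mapsto f/(1+sf)$ is concave, so the new total throughput satisfies

$$F'=\sum_n\frac1{1/f_n+s}\le Np_{\rm cut}\le F_+.\tag{5}$$

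The trial load on server $m$ is at most $F'v_m/F_+\le v_m$. The total setup load is at most $\sum_n\tau_nf_n\le\sum_m(1-v_m)$, so the setup load on server $m$ is at most $1-v_m$. This proves feasibility.

The idle time has variance at most $1/4$. By (4),

$$a_n\le\tau_n+\frac1{2f_n}+\frac{3s}2+\frac{s}{p_{\rm cut}}\cdot\frac1{1/f_n+s}.$$

Averaging over $n$ and using (5) gives the bound $R_{\rm c}+5s/2$. Finally, $R_\infty\ge R_{\rm c}\ge N/(2F)\ge N/(2M\bar p)$, which yields the relative bound. ∎

## Appendix C: Proof of Theorem 3

Fix a user and prices $\boldsymbol\nu\ge0$. Put

$$\gamma=\gamma_{n,\infty}(\boldsymbol\nu),\quad \rho=\min_m\nu_m,\quad \varphi(B)=\max_m(p_mB-\nu_m),\quad V=\lceil4\gamma+2\rceil .$$

Since $\gamma\ge2$, we have $V\le6\gamma$. We write $A$ for the layer-1 state of age $A$, and $(D,x)$ for the layer-2 state whose task has run for $x$ slots.

**Lemma 3.** *There are $g\le\gamma$ and functions $W$ and $U$, bounded below, such that*

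$$\begin{aligned}W(A)&=A-g+\min\{W(A+1),\ \rho+U(A,1)\},\\ U(D,x)&=\min\{W(D+x),\ D+x-g+U(D,x+1)+\chi(D,x)\}.\end{aligned}\tag{6}$$

*Here $\chi(D,x)=\rho$ for $x<\tau$, and $\chi(D,x)=-\varphi\big(U(D,x+1)-W(x+1)\big)$ for $x\ge\tau$. The function $W$, and each function $U(D,\cdot)$ on $x\ge\tau$, is concave with increments in $[0,V]$.*

*Proof.* Let $W_\beta$ and $U_\beta$ be the optimal $\beta$-discounted costs. View a policy as a map from past outcomes to actions. Its discounted cost is affine and nondecreasing in the initial value of $A$, or of $x\ge\tau$. Taking infima gives concavity and monotonicity.

A user starting at age $0$ can copy all new tasks of any regime, paying no more than that regime in any slot. Hence $(1-\beta)W_\beta(0)\le\gamma$.

Take any state of current age $A$. Let $L$ be the number of slots up to and including the first delivery under an optimal policy, and put $\ell=\sum_{t\ge0}\beta^t\,\mathbb P\{L>t\}$. The summands lie in $[0,1]$, so

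$$\sum_tt\beta^t\,\mathbb P\{L>t\}\ge\ell(\ell-1)/2.$$

Also $\mathbb E\beta^L=1-(1-\beta)\ell$. The value of the state minus $W_\beta(0)$ is therefore at least

$$A\ell+\ell(\ell-1-2\gamma)/2.\tag{7}$$

Since a task can be dropped, the same difference is at most $W_\beta(A)-W_\beta(0)\le A\ell_0$. Here $\ell_0$ is the value of $\ell$ in the layer-1 state of age $0$. Comparing the two bounds first gives $\ell_0\le2\gamma+1$, and then $\ell\le2\gamma+1$ in every state.

Now increase $A$ or $x$ by one and keep the same actions until the first delivery. This shows that the increments of $W_\beta$ are at most $2\gamma+1$. In layer 2, the age just after that delivery also rises by at most one, so the increments of $U_\beta(D,\cdot)$ are at most $2(2\gamma+1)$.

The values relative to $W_\beta(0)$ lie between $-(2\gamma+1)^2/8$ and $A(2\gamma+1)$. Along some sequence $\beta\uparrow1$ they converge pointwise, and $(1-\beta)W_\beta(0)$ converges to some $g\le\gamma$. Each state has finitely many actions and successors, so the discounted Bellman equations converge to (6). ∎

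We keep the waiting, starting and dropping decisions prescribed by (6), and we run setups on a fixed cheapest server. Only the trial servers will change. The *regret* of a slot is the amount by which the chosen action exceeds the minimum in (6).

**Lemma 4.** *For every $D$ and every $\varepsilon\in(0,1/2]$, the trial servers can be chosen so that the task migrates at most $50/\varepsilon$ times and its expected total regret is at most*

$$160\,\varepsilon^2\big(V\,\mathbb E[\text{number of trials}]+V^2\,\mathbb P\{\text{the task finishes}\}\big).\tag{8}$$

*All expectations refer to the modified task. Every trial after the first $2V$ has speed at least $1/(2V)$.*

*Proof.* Number the trials prescribed before the drop by $i=0,1,\dots$. There may be infinitely many. Put

$$B_i=U(D,\tau+i+1)-W(\tau+i+1),\qquad \psi_i=\varphi(B_i).$$

Let $m_i$ attain the maximum in $\varphi(B_i)$, and let $q_i=p_{m_i}$.

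*Step 1: Regularity.* Put $d_i=(B_{i+1}-B_i)/V$. By Lemma 3,

$$|d_i|\le1,\qquad\sum_i|d_{i+1}-d_i|\le2.\tag{9}$$

Equation (6) gives $\psi_i=D+\tau+i-g+U(D,\tau+i+1)-U(D,\tau+i)$. Hence

$$j-i-V\le\psi_j-\psi_i\le j-i\qquad(i<j).\tag{10}$$

Since $i-V\le\psi_i-\psi_0\le q_i(B_i-B_0)\le q_iVi$, it follows that

$$q_i\ge\frac1{2V}\qquad(i\ge2V).\tag{11}$$

*Step 2: Change of variables.* Define

$$z_i=\frac{B_i}{V^2}+\frac{\psi_i}V,\qquad\theta_i=\frac{Vq_i}{1+Vq_i}\in[0,1].$$

The regret of using server $m_j$ in trial $i$ is $\xi_{ij}=\psi_i-\psi_j-q_j(B_i-B_j)\ge0$. Direct substitution gives

$$\frac{\xi_{ij}}{V+V^2q_j}=\frac{\psi_i-\psi_j}V-\theta_j(z_i-z_j).$$

Adding the same identity with $i$ and $j$ exchanged, we obtain

$$\frac{\xi_{ij}}{V+V^2q_j}+\frac{\xi_{ji}}{V+V^2q_i}=(\theta_i-\theta_j)(z_i-z_j).\tag{12}$$

By convexity of $\varphi$, we can write $z_{i+1}-z_i=h_id_i$ with $0<h_i\le1/V+q_i+q_{i+1}$. Thus (12) shows that $\kappa_i=(\theta_{i+1}-\theta_i)d_i$ is nonnegative. Summation by parts, with $\theta_i$ centered at $1/2$, together with (9) gives $\sum_i\kappa_i\le2$.

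*Step 3: Epochs.* Let $\Lambda_i=\sum_{l<i}q_l$ and $\sigma_i=\Lambda_i+i/V$. *Epoch* $j\ge0$ consists of the trials with $j\le\sigma_i<j+1$. It has at most $V$ trials. The sum of $h_i$ over its consecutive pairs $(i,i+1)$ is at most $3$.

By (11), $\sigma_i\le3\Lambda_i+2$. If each trial before $i$ has at least its original speed, the probability of reaching trial $i$ is therefore at most

$$e^{-\Lambda_i}\le2e^{-\sigma_i/3}.\tag{13}$$

*Step 4: Blocks.* Let $J=\lceil6\ln(1/\varepsilon)\rceil$ and $\delta_j=\varepsilon^2e^{j/6}$. Split each epoch $j<J$ greedily into maximal consecutive blocks on which $\operatorname{osc}\theta\cdot\operatorname{osc}z\le\delta_j$. Here $\operatorname{osc}$ denotes maximum minus minimum. Throughout each block, use the fastest of its servers $m_i$.

To count the blocks, extend each block except the last one of its epoch by the next trial. Let $I$ be the set of consecutive pairs in an extended block. These sets are disjoint. Write $H_I=\sum_Ih_i$ and $\kappa_I=\sum_I\kappa_i$, and let $T_I$ be the total variation of $d$ on $I$. On the extended block,

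$$\operatorname{osc}z\le H_I\big(\min_I|d_i|+T_I\big),\qquad \operatorname{osc}\theta\cdot\min_I|d_i|\le\kappa_I,\qquad\operatorname{osc}\theta\le1.$$

Maximality of the block gives $\delta_j<H_I(\kappa_I+T_I)$.

Within an epoch, $\sum_IH_I\le3$ and $\sum_I(\kappa_I+T_I)\le4$. By the Cauchy–Schwarz inequality, epoch $j$ has at most $1+\sqrt{12/\delta_j}$ blocks.

The epochs $j\ge J$, if they contain any trial, form one *tail* block. If the tail begins at trial $i_1$, use server $m_y$ throughout it, where $y=i_1+2V$. If the prescribed trials end earlier, let $y$ be the last one. The claim about speeds now follows from (11).

Counting the move from the setup server, the number of migrations is at most

$$J+1+\frac{\sqrt{12}}\varepsilon\sum_{j\ge0}e^{-j/12}\le\frac{50}\varepsilon .$$

*Step 5: Regret.* Let $\hat q_i$ be the new speeds and $P_i$ the new probabilities of reaching each trial. Put $Z=\sum_iP_i(1/V+\hat q_i)$, so that the bracket in (8) equals $V^2Z$.

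By (12), epoch $0$ contributes at most $\varepsilon^2V^2Z$. By (12) and (13), an epoch $1\le j<J$ contributes at most $\delta_j\cdot2V^2\cdot2e^{-j/3}$. These terms sum to at most $24\varepsilon^2V^2$.

Given that the tail is reached, let $X$ be the number of trials performed in it. Either $X\le2V$, or $X$ is dominated by a geometric variable of mean $2V$. In both cases $\mathbb EX\le2V$ and $\mathbb EX^2\le8V^2$.

By (9) and (10), $|z_{i_1+l}-z_y|\le5+2l/V$. By (12), the conditional expected regret of the tail is at most

$$5V\,\mathbb EX+\mathbb EX^2+V^2(5+2\,\mathbb EX/V)\le27V^2.$$

By (13), the tail contributes at most $54\varepsilon^2V^2$.

If any trial lies beyond epoch $0$, the sum of $1/V+\hat q_i$ over epoch $0$ is at least $1$. Then $Z\ge1/2$, because either the task finishes with probability at least $1/2$ or every $P_i$ is at least $1/2$. The total regret is therefore at most $(1+2\cdot78)\varepsilon^2V^2Z$. ∎

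To use (8), we need a bound on the throughput of the modified policy.

**Lemma 5.** *A regime with priced cost $\Gamma=a+\sum_m\nu_mu_m$ satisfies $\gamma^2f\le20\,\Gamma$.*

*Proof.* For a server with $p_m>0$, put $\mu_m=\tau+1/p_m$ and $b_m=\rho\tau+\nu_m/p_m$. Consider the policy that performs each setup on a cheapest server, finishes on server $m$, and then idles for $\lfloor\sqrt{b_m}\rfloor$ slots. By (4), it shows that $\gamma\le2\mu_m+2\sqrt{b_m}$.

Thus $\mu_m\ge\gamma/4$ or $b_m\ge\gamma^2/16$. In either case $\gamma^2/16\le b_m+\gamma\mu_m/4$. Multiply by $p_mv_m$ and sum over $m$:

$$\frac{\gamma^2f}{16}\le\rho\tau f+\sum_m\nu_mv_m+\frac\gamma4\Big(\tau f+\sum_mv_m\Big)\le\Gamma+\frac\gamma4\le\frac54\Gamma.\qquad∎$$

*Proof of Theorem 3.* For large $k$, apply Lemma 4 to every task with $\varepsilon=50/k$. The resulting policy lies in $\Pi_k$.

Since $W$ and $U$ are bounded below, telescoping (6) bounds its expected cost over $T$ slots by $gT+O(1)$ plus its expected regret. Apply (8) to each task started before $T$. The task still running at time $T$ has at most $4V$ further trials in expectation. Passing to a limiting regime and using Lemma 5, we get

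$$\Gamma\le\gamma+160\varepsilon^2(V+V^2f)\le\gamma+160\cdot726\,\varepsilon^2\,\Gamma .$$

Hence there are absolute constants $C_0$ and $k_0$ such that, for $k\ge k_0$, the number $\eta=C_0/k^2$ is at most $1/2$ and

$$\gamma_{n,k}(\boldsymbol\nu)\le(1+\eta)\,\gamma_{n,\infty}(\boldsymbol\nu)\quad\text{for all }n\text{ and all }\boldsymbol\nu\ge0.$$

Take unrestricted feasible regimes with ages $a_n$. Mix each one, with weight $2\eta$, with its dilation by $2$. The ages grow by a factor of at most $1+2\eta$, and all loads become at most $1-\eta$. Therefore

$$\sum_n\gamma_{n,k}(\boldsymbol\nu)\le(1+\eta)(1+2\eta)\sum_na_n+(1-\eta^2)\sum_m\nu_m .$$

By (1), $R_k\le(1+4\eta)R_\infty$. For $1\le k<k_0$, Theorem 2 gives $R_k\le6R_\infty$, which is covered by enlarging $C$. ∎

## Appendix D: Proof of Theorem 4

Set

$$\tau=64(k+1),\quad Y=\tau\lceil16/\alpha\rceil,\quad b=\tau Y,\quad\lambda=\frac1{8\tau},\quad Q=\frac{2b}\lambda,\quad\gamma_*=\tau+Y+\frac12 .$$

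We first offer one user a menu of servers. It contains a *slow* server of each speed $p\in[0,\lambda]$ and a *fast* server of speed $1$, at prices

$$\nu(p)=\rho+\Big(\frac{Y^2}2-b\Big)p+\frac Q2p^2\quad(0\le p\le\lambda),\qquad\nu(1)=\frac{Y^2}2-\rho\tau .$$

We will choose $\rho\in(0,\lambda b/4]$, so that every price is at least $\rho$. The final system will contain finitely many of these speeds.

*Step 1: Scoring a task.* Define the *net cost* of a task as the prices it pays plus, if it finishes after $X$ failed trials, the amount

$$\tfrac12(D-Y)^2+DX-\tfrac12Y^2 .$$

Since $S=\tau+1+X$, this amount equals $DS+D(D-1)/2-\gamma_*D$. By Lemma 1, a regime has priced cost

$$\Gamma=\gamma_*+f\,\mathbb E[\text{total net cost of a cycle}],\tag{14}$$

where a cycle runs from one delivery to the next.

Let $w(A)=(A-Y)_+^2/2$ and $w^-(A)=(Y-A)_+^2/2$. A *plan* for a task specifies $D$, the successive trial speeds, and when to drop the task. We charge $\rho$ for each setup slot, which can only lower its cost. The *score* of a plan is

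$$\Phi=\mathbb E\big[\text{net cost}+\mathbf 1\{\text{dropped}\}\,w(\text{age when dropped})\big]-w(D).$$

A plan with no trial has nonnegative score. Consider a *slow plan*, which has $K$ trials of speeds $p_0,\dots,p_{K-1}\in[0,\lambda]$, indexed here by trial. With $P_x=\prod_{i<x}(1-p_i)$, its score is

$$\begin{aligned}\Phi={}&\rho\Big(\tau+\sum_{x<K}P_x\Big)+\sum_{x<K}P_x\Big[\frac Q2p_x^2+p_x\big(w^-(D)+Dx-b\big)\Big]\\&+P_K\big[w(D+\tau+K)-w(D)\big].\end{aligned}\tag{15}$$

If $K=\infty$, the last term is absent, because tasks in a regime end almost surely.

*Step 2: Reduction to a compact set.* Let $\mathcal K$ be the set of slow plans with $Y/2\le D\le Y$, $0\le K\le3\tau$ and at most $k$ slow-downs. It is compact. Suppose that $\rho\ge0$ and that $\Phi\ge0$ on $\mathcal K$. We claim that $\Phi\ge0$ for every plan with at most $k$ slow-downs.

For slow plans there are three cases.

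- If $D<Y/2$, then $w^-(D)\ge Y^2/8\ge b$, and every term in (15) is nonnegative.
- For $D\ge Y$, the expression (15) is nondecreasing in $D$. It suffices to consider $D=Y$.
- Let $Y/2\le D\le Y$ and $K>3\tau$. Given that trial $3\tau$ is reached, dropping at once contributes $w(D+4\tau)\le8\tau^2\le b/2$ to (15). Continuing contributes at least $3\tau D-b\ge b/2$ if the task finishes, and at least $w(D+4\tau)$ if it is dropped. So truncation to $3\tau$ trials does not increase the score.

It remains to treat a plan that uses the fast server after $K$ slow trials. The last term of (15) is then replaced by $P_K[w^-(D)+DK-\rho\tau]$. Hence

$$\Phi\ge w^-(D)+D\,\mathbb EX-b(1-P_K).$$

This is nonnegative for $D<Y/2$. It is also nonnegative for $D\ge Y/2$, because

$$\mathbb EX=\sum_{x<K}P_x(1-p_x)\ge\frac{1-\lambda}\lambda(1-P_K)\ge7\tau(1-P_K).$$

This proves the claim.

*Step 3: The critical price.* On $\mathcal K$, write (15) as $\Phi=\rho L-G$, where $L=\tau+\sum_{x<K}P_x$. Choose $\rho=\max_{\mathcal K}G/L$ and fix a maximizing plan. This plan has score $0$, and all plans in $\mathcal K$ have nonnegative score.

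Since $pb-Qp^2/2\le\lambda b/4$, the length $K$ of the maximizing plan satisfies

$$\rho\le\frac{\lambda b}4\min\{1,K/\tau\}.$$

Now consider the plan with $D=Y-2\tau$ and $\tau/2$ trials of constant speed $\lambda/4$. Its last term in (15) vanishes, and each bracket in the middle sum is at most $-\lambda b/32$. Also $\sum_xP_x\ge\tau/3$. Thus $\rho\ge\lambda b/128>0$, and the maximizing plan has

$$K\ge\tau/32=2(k+1).\tag{16}$$

Take any regime in $\Pi_k^\downarrow$ that uses finitely many servers from the menu. Let $\omega_j=w(D_j)$ if a cycle has a $j$-th task, started at age $D_j$, and let $\omega_j=0$ otherwise.

A task that follows a drop starts at an age no smaller than the age at the drop. By Step 2, the expected net cost of the $j$-th task is therefore at least $\mathbb E\omega_j-\mathbb E\omega_{j+1}$.

Each $\omega_j$ is bounded by the value of $w$ at the generation age of the delivered task, which is integrable by (2). So $\mathbb E\omega_j\to0$. Summing over $j$ and using (14) gives

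$$\Gamma\ge\gamma_*\quad\text{for every such regime.}\tag{17}$$

*Step 4: Improving the critical plan.* For the maximizing plan, define $C_K=w(D+\tau+K)$ and, for $x<K$,

$$B_x=C_{x+1}+b-w^-(D)-Dx,\qquad C_x=C_{x+1}+\rho+\frac Q2p_x^2-p_xB_x .$$

Its score is $\rho\tau+C_0=0$. Dropping just before trial $x$ gives a plan in $\mathcal K$ of score $P_x[w(D+\tau+x)-C_x]$. Hence

$$C_x\le w(D+\tau+x)\le b/2,\qquad B_x\le2b .$$

In particular $C_{K-1}\le C_K$. This forces $p_{K-1}B_{K-1}\ge\rho$, so $B_{K-1}>0$. For $1\le x<K$,

$$B_{x-1}-B_x=D+C_x-C_{x+1}\ge Y/2-2\lambda b=Y/4 .$$

The speeds $p'_x=B_x/Q$ therefore lie in $(0,\lambda]$ and decrease by at least $\delta=Y/(4Q)$ in each trial.

Use these speeds with the same $D$ and $K$, and mark the resulting quantities by primes. The recursion gives

$$C'_x-C_x=(1-p'_x)(C'_{x+1}-C_{x+1})-\frac Q2(p_x-p'_x)^2 .$$

Since $P'_x\ge1-3\tau\lambda\ge1/2$, the new plan has score

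$$\Phi'\le-\frac Q4\sum_{x<K}(p_x-p'_x)^2 .$$

The sequence $(p_x)$ splits into at most $k+1$ nondecreasing runs. Within a run, $p_x-p'_x$ increases by at least $\delta$ in each step. A run of length $l$ thus contributes at least

$$\frac{\delta^2}l\sum_{0\le i<j<l}(j-i)^2=\frac{\delta^2(l^3-l)}{12}$$

to the sum of squares. By convexity of $l^3$ and (16),

$$\Phi'\le-\frac{Q\delta^2}{48}\Big(\frac{K^3}{(k+1)^2}-K\Big)\le-\frac{Q\delta^2K^3}{96(k+1)^2}\le-\frac{c_1\tau Y}{(k+1)^2}$$

for an absolute constant $c_1>0$. The last step uses $Q\delta^2=Y/(256\tau^2)$.

*Step 5: An unrestricted policy.* After each delivery, wait until age $D$ and run the new plan. If the task is dropped, wait until the age is at least $Y$, then run a fresh task whose trial is on the fast server. Perform all setups at speed $0$.

This policy is well defined, because the age after a delivery is at most $4\tau\le D$. The net cost of the second task equals $w$ at the age of the drop. So the expected net cost of a cycle is $\Phi'$.

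Delivered tasks have generation ages in $[Y/2,2Y]$, and (2) gives $1/(2Y)\le f\le2/Y$. By (14), the age $a'$ and usage $\boldsymbol u'$ of this policy satisfy

$$a'+\sum_p\nu(p)u'_p\le\gamma_*-\frac{c_1\tau}{2(k+1)^2},\qquad\sum_pu'_p\le\frac{2(5\tau+1)}Y\le\frac{3\alpha}4.\tag{18}$$

Together with (17), this proves the statement about the priced sub-problem.

*Step 6: The system.* Take $N$ identical users. For each of the finitely many speeds used in Step 5, take $\lceil Nu'_p\rceil$ servers of speed $p$. For large $N$, (18) gives $M\le\alpha N$.

The policy of Step 5, spread evenly over servers of equal speed, is feasible. Hence $R_\infty\le a'\le\gamma_*\le2Y$. By (17), (18) and weak duality, for large $N$,

$$R_k^\downarrow\ \ge\ \gamma_*-\frac1N\sum_p\nu(p)\lceil Nu'_p\rceil\ \ge\ a'+\frac{c_1\tau}{4(k+1)^2}.$$

Since $\tau/Y\ge\alpha/17$, the theorem follows with $c=c_1/136$. ∎
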